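# The shape of the conditional extreme-value index under dependent censoring with an unknown copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a heavy-tailed response and a heavy-tailed censoring variable that may be dependent given a continuous random covariate. Their copula is unknown and need not be smooth, but its joint tail may vary with the covariate only through a scalar factor. We assume that the observed minimum is heavy-tailed, that the limiting proportion of uncensored extremes lies in $(0,1)$, that tail limits are uniform in the covariate, and that the ratio of the two extreme-value indices is nowhere locally constant. We prove that the usual censoring correction then remains valid in differential form. If the censoring index is constant, the conditional extreme-value index is identified up to one multiplicative constant, for which we give bounds that cannot be improved in general. If the copula is also Archimedean, with unknown generator, the constant is identified. For a constant censoring index, and under smoothness and bias conditions, we construct an estimator that is uniformly equivalent, up to scale, to an oracle that knows the copula. Asymptotic normality and simultaneous confidence bands follow. When censoring is in fact independent, the asymptotic variance is that of the usual censored Hill estimator.

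*Keywords:* Conditional extreme-value index, dependent censoring, identification, Archimedean copula, simultaneous confidence bands.

## 1. Introduction

Let $Y$ be a heavy-tailed response, such as a claim amount or a survival time, and let $X$ be a random covariate. The conditional quantile of $Y$ of order $1-\alpha$ behaves like $\alpha^{-\gamma_1(x)+o(1)}$ as $\alpha\to0$, where $\gamma_1(x)$ is the conditional extreme-value index. The function $\gamma_1$ therefore describes how the covariate acts on the largest risks. Under right-censoring by a variable $C$ with index $\gamma_2(x)$, one sees only $X$, $Z=\min(Y,C)$ and $\delta=1_{\{Y\le C\}}$. Two tail quantities can be estimated from such data: the index $\gamma(x)$ of $Z$, and the limiting proportion $p_x$ of uncensored values among the large values of $Z$. If $Y$ and $C$ are independent given $X$, then

$$\gamma_1(x)=\gamma(x)/p_x. \tag{1.1}$$

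This formula underlies the estimators of Beirlant *et al.* (2007) and Einmahl *et al.* (2008) without covariates, and of Ndao *et al.* (2014) with fixed covariates. Our starting point is Ndao *et al.* (2016), who treat random covariates and ask for uniform results and simultaneous confidence bands. Further developments include Stupfler (2016), Goegebeur *et al.* (2019), Bladt and Øhlenschlæger (2024) and Bladt and Henningsen (2026). All these papers assume independent censoring. Without further structure this assumption cannot be tested (Tsiatis, 1975), and (1.1) is sensitive to it. With a Gaussian copula of correlation $1/2$ and equal indices, the right-hand side of (1.1) is 50% too large. Stupfler (2019) studies the failure of the classical estimators under tail dependence, without covariates.

Covariates are known to help with dependent competing risks. Heckman and Honoré (1989) and Lee (2006) obtain identification under regression models for the whole distributions. Bond and Shaw (2006) bound covariate effects, and Lo and Wilke (2017) identify their sign. Hiabu *et al.* (2025) and Shih *et al.* (2026) use covariates that are excluded from one margin. Tedesco (2026) identifies an unknown Archimedean generator from one covariate excluded from the lifetime distribution. Gueye *et al.* (2026) study identification for max-stable survival copulas. These works constrain entire distributions, whereas an extreme value model leaves the slowly varying parts of both margins free to depend on the covariate.

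We show that a differential version of (1.1),

$$d\log\gamma=p\,d\log\gamma_1+(1-p)\,d\log\gamma_2, \tag{1.2}$$

holds whatever the form of the copula. We require uniformly heavy tails, a joint tail of the copula that does not vary with $x$ except by a factor, $0<p_x<1$, and a ratio $\gamma_2/\gamma_1$ that is nowhere locally constant. Under these conditions we obtain the following results.

- If $\gamma_2$ is constant, as in the simulations of Ndao *et al.* (2016), every ratio $\gamma_1(x)/\gamma_1(x')$ is identified. We call these ratios the *shape* of $\gamma_1$. We also bound the one remaining constant.
- If the copula is Archimedean, then $\gamma_1=\gamma/p^{\eta}$ for a single number $\eta$. This number is identified from two covariate values that have different $p_x$ and are known to share $\gamma_1$, or to share $\gamma_2$.
- For constant $\gamma_2$, under smoothness and bias conditions, the shape can be estimated as precisely as by the local likelihood estimator that knows the copula. In the Archimedean case the same holds for $\gamma_1$ itself. We also give simultaneous confidence bands.

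We know of no earlier identification result of this kind for a conditional extreme-value index. The closest tool from multivariate extremes is the homogeneous tail exponent of Wadsworth and Tawn (2013). They assume that it exists and, for their conditional limits, that it is differentiable and that the slowly varying factor is regular across rays. In a smooth model of that type, (1.2) is the chain rule combined with Euler's identity. Here existence and differentiability of the exponent on the relevant rays are deduced from conditions on the margins and on the observed tail.

Section 2 gives the model and the identification results, and Section 3 treats estimation. Section 4 contains examples and counterexamples. Section 5 concludes, and the proofs are collected in the appendix.

## 2. Identification of the conditional extreme-value index

### 2.1. The model

We observe independent copies $(X_i,Z_i,\delta_i)$, $i=1,\dots,n$, of $(X,Z,\delta)$, where $Y,C\ge1$ and $X$ has a density $g\ge g_0>0$ on $\mathcal X=[0,1]^d$. Write $\bar F(\cdot|x)$, $\bar G(\cdot|x)$ and $\bar H(\cdot|x)$ for the conditional survival functions of $Y$, $C$ and $Z$, and put $\bar H^1(t|x)=\mathbb P(Z>t,\delta=1|X=x)$. Let $\mathcal K_x$ be the conditional survival copula, so that

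$$\mathbb P(Y>t_1,C>t_2|X=x)=\mathcal K_x\big(\bar F(t_1|x),\bar G(t_2|x)\big).$$

We say that $\bar F$ is *regular with index* $\gamma_1$ if it is positive and continuous on $[1,\infty)\times\mathcal X$ with $\bar F(1|x)=1$, the function $\gamma_1$ is positive and continuous, and for each $z>1$,

$$\bar F(zt|x)/\bar F(t|x)\to z^{-1/\gamma_1(x)}\quad\text{as }t\to\infty,\text{ uniformly in }x.$$

**(C1)** $\bar F$ and $\bar G$ are strictly decreasing in $t$ and regular, with indices $\gamma_1$ and $\gamma_2$.

**(C2)** There are a copula $\mathcal K$ and a positive continuous function $R$ such that $\mathcal K_x(u_1,u_2)=\{R(x)+o(1)\}\mathcal K(u_1,u_2)$ as $\max(u_1,u_2)\to0$, uniformly in $x$.

**(C3)** $\bar H$ is regular with index $\gamma$, and $\bar H^1(t|x)/\bar H(t|x)\to p_x$ uniformly in $x$, where $x\mapsto p_x$ is continuous with values in $(0,1)$.

**(C4)** The function $\xi=\gamma_2/\gamma_1$ is not constant on any nonempty open subset of $\mathcal X$.

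Condition (C2) replaces independence. It holds for every copula that does not depend on $x$, including singular ones. Condition (C3) concerns only the observed law. It says that the two quantities estimated by Ndao *et al.* (2016) exist and are nondegenerate.

We call $\mathcal K$ *right-tail increasing* (RTI) if $\mathcal K(u_1,u_2)/u_1$ is nonincreasing in $u_1$. For a pair with this survival copula, it means that $\mathbb P(C>t_2|Y>t_1)$ is nondecreasing in $t_1$, a standard form of positive dependence.

### 2.2. Identification results

**Theorem 2.1.** *Under (C1)–(C4), there is a continuously differentiable function $\ell$ on the interval $\xi(\mathcal X)$ such that, for all $x$,*

$$\frac{\gamma_2(x)}{\gamma(x)}=\ell(\xi(x)),\qquad p_x=\frac{\xi(x)\,\ell'(\xi(x))}{\ell(\xi(x))}. \tag{2.1}$$

*In particular, (1.2) holds along every curve on which $\gamma_1$ and $\gamma_2$ are differentiable.*

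Independence corresponds to $\ell(r)=1+r$. In the next theorem, an *equivalent model* is one that satisfies (C1)–(C4), has the same $\gamma_2$, and gives exactly the same law to $(X,Z,\delta)$.

**Theorem 2.2.** *Assume (C1)–(C4) and let $\gamma_2$ be constant.*

1. *There is a continuous function $\pi$ with $p_x=\pi(\gamma(x))$. Put $\gamma_*=\min\gamma$, $p_*=\pi(\gamma_*)$ and*
$$\Gamma(x)=\gamma_*\exp\int_{\gamma_*}^{\gamma(x)}\frac{du}{u\,\pi(u)}. \tag{2.2}$$
*Then $\gamma_1=c\,\Gamma$ for a constant $c\ge1$. If $\mathcal K$ is RTI, then $c\le1/p_*$.*

2. *If $\mathcal K_x=\mathcal K$ for all $x$ and $\mathcal K$ has support $[0,1]^2$, then for every $c'>1$ there is an equivalent model whose response has index $c'\Gamma$.*

3. *Suppose that the margins are exactly Pareto and that $\mathcal K_x=\mathcal K$ is an extreme-value copula with differentiable Pickands function, for example the independence copula. Then for every $c'\in(1,1/p_*]$ there is an equivalent model with an RTI copula whose response has index $c'\Gamma$.*

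The function $\Gamma$ is determined by the observed law. An unknown copula thus leaves only one number undetermined in the whole function $\gamma_1$.

A covariate that acts only on the censoring index can be used instead.

**Corollary 2.3.** *Assume (C1)–(C4) with $d\ge2$. Suppose that $\gamma_1$ does not depend on $x_d$, and that $\gamma$ and $p$ are continuously differentiable with $\partial_dp\neq0$ everywhere. Then, on $(0,1)^d$,*

$$\nabla\log\gamma_1=\nabla\log\gamma-\frac{\partial_d\log\gamma}{\partial_dp}\,\nabla p,$$

*so $\gamma_1$ is identified up to a multiplicative constant.*

For Archimedean copulas the level is identified as well, and much less has to be known about $\gamma_2$.

**Theorem 2.4.** *Assume (C1)–(C4), and let $\mathcal K(u_1,u_2)=\varphi^{-1}(\varphi(u_1)+\varphi(u_2))$ be Archimedean with $\varphi(0)=\infty$. Then there is $\eta>0$ such that, for all $x$,*

$$\gamma_1(x)=\frac{\gamma(x)}{p_x^{\eta}},\qquad \gamma_2(x)=\frac{\gamma(x)}{(1-p_x)^{\eta}}. \tag{2.3}$$

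*Hence $\eta$, $\gamma_1$ and $\gamma_2$ are identified if one knows two points with $p_x\ne p_{x'}$ and $\gamma_2(x)=\gamma_2(x')$. The same holds if one knows two points with $p_x\ne p_{x'}$ and $\gamma_1(x)=\gamma_1(x')$.*

No regular variation of the generator is assumed.

**Remark 1.** These results can be applied conditionally on further covariates, on which the copula and $\gamma_2$ may depend freely. The constants $c$ and $\eta$ then depend on those covariates.

## 3. The estimator and its limiting behaviour

In this section $\gamma_2$ is an unknown constant.

### 3.1. Definition of the estimator

Put $\kappa=1/\gamma$, $\lambda=p/\gamma$, $I=\kappa(\mathcal X)=[\kappa_-,\kappa_+]$ and $\psi(s)=s\,\pi(1/s)$. By Theorem 2.2,

$$\lambda(x)=\psi(\kappa(x)),\qquad \Gamma(x)=\frac1{\kappa_+}\exp\int_{\kappa(x)}^{\kappa_+}\frac{ds}{\psi(s)}.$$

All the points $(\kappa(x),\lambda(x))$ lie on the graph of $\psi$. To first order, smoothing over $x$ moves an estimate along this graph rather than away from it. We can therefore learn $\psi$ with a large bandwidth, at a faster rate than that of the local estimates.

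For a cube $Q$ and an integer $j$, let $T_Q$ be the $(j+1)$th largest $Z_i$ with $X_i\in Q$. Define

$$\widehat\gamma^H_Q=\frac1j\sum_{X_i\in Q,\,Z_i>T_Q}\log\frac{Z_i}{T_Q},\qquad \widehat p_Q=\frac1j\sum_{X_i\in Q,\,Z_i>T_Q}\delta_i,$$

and set $\widehat\kappa_Q=1/\widehat\gamma_Q^H$ and $\widehat\lambda_Q=\widehat p_Q/\widehat\gamma_Q^H$. These are the statistics of Ndao *et al.* (2016), with a uniform window and a local threshold. Choose an integer $k$ and a bandwidth $h$ with $1/h\in\mathbb N$, and proceed as follows.

1. Partition $\mathcal X$ into cubes of side $h$ and use $j=k$. Write $\widehat\gamma^H(x),\widehat p(x),\widehat\kappa(x),\widehat\lambda(x)$ for the statistics of the cube containing $x$.

2. Partition $\mathcal X$ again, into cubes of side $w=1/\lceil k^{1/3}\rceil$, and use $j=k':=\lfloor k(w/h)^d\rfloor$. Let $s_1$ be the largest $\widehat\kappa_Q$, and let $s_{i+1}$ be the largest $\widehat\kappa_Q\le s_i-w$, as long as one exists. This gives knots $s_1>\dots>s_N$. Let $\widehat\psi$ interpolate the corresponding points $(\widehat\kappa_Q,\widehat\lambda_Q)$ linearly, with its end segments extended. Let $\widehat\psi'$ be its right derivative, and put $\widehat\pi_i=\widehat\psi(s_i)/s_i$.

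3. At each $x$, put $\widehat\Delta=\widehat\psi'(\widehat\kappa)-\widehat p$ and
$$\widetilde\kappa=\widehat\kappa+\frac{\widehat\Delta}{\widehat\Delta^2+\widehat p(1-\widehat p)}\big\{\widehat\lambda-\widehat\psi(\widehat\kappa)\big\}. \tag{3.1}$$

Our estimator is

$$\widehat\Gamma(x)=\frac1{s_1}\exp\int_{\widetilde\kappa(x)}^{s_1}\frac{ds}{\widehat\psi(s)}. \tag{3.2}$$

In the Archimedean case, we estimate $\gamma_1$ by $\widehat c\,\widehat\Gamma$, where

$$\widehat c=\widehat\pi_1^{-\widehat\eta},\qquad \widehat\eta=\frac{\log(s_1/s_N)}{\log\{(1-\widehat\pi_N)/(1-\widehat\pi_1)\}}.$$

Any undefined quantity is set equal to one. Under the conditions below, this happens with probability tending to zero.

### 3.2. Asymptotic results

**(C5)** $\gamma$ is Lipschitz and $\pi$ has a Lipschitz derivative.

Let $\mu(t|x)=\mathbb E[(\log(Z/t))_+|X=x]$. We measure the tail bias by

$$\beta(t)=\sup_{u\ge t,\;x\in\mathcal X}\left\{\left|\frac{\bar H(u|x)}{\mu(u|x)}-\kappa(x)\right|+\left|\frac{\bar H^1(u|x)}{\mu(u|x)}-\lambda(x)\right|\right\}.$$

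Under (C3), $\beta(t)\to0$; see Lemma 6.2.

**(C6)** $k\to\infty$, $h=O(k^{-1/2})$ and $\log(1/h)=O(\log k)$. Moreover, for some $t_n\to\infty$,
$$nh^dg_0\inf_x\bar H(t_n|x)\ge2k\quad\text{for large }n,\qquad \sqrt{k\log k}\;\beta(t_n)\to0.$$

Such sequences always exist: take $t_n\to\infty$ with $\inf_x\bar H(t_n|x)\ge n^{-1/2}$, put $h=1/k$, and let $k$ grow slowly enough. How fast $k$ may grow depends on $\beta$.

Extend $\psi$ beyond $I$ by its tangents. Let $\Psi$ be the primitive of $1/\psi$ near $I$ for which $\gamma_1(x)=e^{-\Psi(\kappa(x))}$. A statistician who knew $\mathcal K$ and $\gamma_2$ would know $\psi$ and $\Psi$ on $I$. We define the *oracle estimator* by

$$\gamma_1^\circ(x)=e^{-\Psi(\kappa^\circ(x))},$$

where $\kappa^\circ$ is (3.1) computed with $\psi$ in place of $\widehat\psi$.

To interpret it, consider the limit model in which the log-excess is exponential with rate $\kappa$ and $\delta$ is an independent Bernoulli variable with parameter $\psi(\kappa)/\kappa$. The Fisher information for $\log\gamma_1$ in this model is

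$$\frac1{\sigma^2(x)}=p_x^2+\frac{p_x\,\Delta^2(x)}{1-p_x},\qquad \Delta(x)=\psi'(\kappa(x))-p_x. \tag{3.3}$$

The oracle has the same linear expansion as the maximum likelihood estimator in this model; see (6.6).

Under independent censoring, $\psi(s)=s-1/\gamma_2$ and $\Psi=\log\psi$. The oracle is then *exactly* $\widehat\gamma^H(x)/\widehat p(x)$, and $\sigma^2(x)=1/p_x$. This corresponds to the variance factor $\gamma_1^3/\gamma$ of Ndao *et al.* (2016).

**Theorem 3.1.** *Assume (C1)–(C6) and let $\gamma_2$ be constant. There are random numbers $c_n$, not depending on $x$, such that $c_n\to c$ in probability and*

$$\sup_{x\in\mathcal X}\left|\log\frac{c_n\widehat\Gamma(x)}{\gamma_1^\circ(x)}\right|=o_{\mathbb P}\big((k\log k)^{-1/2}\big).$$

*If $\mathcal K$ is Archimedean as in Theorem 2.4, one can take $c_n=\widehat c$.*

Let $\widehat\sigma(x)$ be obtained from (3.3) with $\widehat p$ and $\widehat\Delta$. Let $\Phi$ be the standard normal distribution function. For $\alpha\in(0,1)$, define $z_n$ by $(2\Phi(z_n)-1)^{h^{-d}}=1-\alpha$, and put

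$$\widehat\Gamma_\pm(x)=\widehat\Gamma(x)\exp\{\pm z_n\widehat\sigma(x)/\sqrt k\}.$$

**Theorem 3.2.** *In addition to the conditions of Theorem 3.1, assume that $h\sqrt{k\log k}\to0$.*

1. *For $x\ne x'$,*
$$\sqrt k\left(\log\frac{\widehat\Gamma(x)}{\widehat\Gamma(x')}-\log\frac{\gamma_1(x)}{\gamma_1(x')}\right)\xrightarrow{\mathcal D}\mathcal N\big(0,\sigma^2(x)+\sigma^2(x')\big).$$

2. *$\mathbb P(c_n\widehat\Gamma_-\le\gamma_1\le c_n\widehat\Gamma_+\text{ on }\mathcal X)\to1-\alpha$.*

3. *If $\mathcal K$ is Archimedean as in Theorem 2.4, statement 2 holds with $c_n=\widehat c$, and*
$$\sqrt k\big(\widehat c\,\widehat\Gamma(x)-\gamma_1(x)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\gamma_1^2(x)\sigma^2(x)\big).$$

4. *If $\mathcal K$ is RTI, then $\liminf\mathbb P(\widehat\Gamma_-\le\gamma_1\le\widehat\Gamma_+/\widehat\pi_1\text{ on }\mathcal X)\ge1-\alpha$. The two limits of this band converge uniformly in probability to $\Gamma$ and $\Gamma/p_*$.*

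By statement 2, the band $[\widehat\Gamma_-,\widehat\Gamma_+]$ contains a multiple of $\gamma_1$ with asymptotic probability at least $1-\alpha$.

## 4. Examples

### 4.1. Models covered

Suppose that (C1) holds, that $\mathcal K_x=\mathcal K$, and that $L(a,b)=-\log\mathcal K(e^{-a},e^{-b})$ is continuously differentiable. The two cause-specific hazard measures are the marginal hazard measures multiplied by $\partial_1L$ and $\partial_2L$, evaluated at $(-\log\bar F(t|x),-\log\bar G(t|x))$. If these factors converge uniformly to positive continuous limits $m_1(x)$ and $m_2(x)$, then (C3) holds and $\gamma/p=\gamma_1/m_1$.

For the Gumbel survival copula, $L(a,b)=(a^{1/\eta}+b^{1/\eta})^\eta$ with $0<\eta\le1$, and $m_1=(1+\xi^{-1/\eta})^{\eta-1}$. For the Gaussian copula with correlation $\varrho\in(0,1)$ and $\varrho^2<\xi<\varrho^{-2}$, the bivariate Mills ratio (Savage, 1962) gives $m_1=(1-\varrho\,\xi^{-1/2})/(1-\varrho^2)$. In both cases $m_2$ is obtained by replacing $\xi$ with $1/\xi$. Taking $\varrho=1/2$ and $\xi=1$ gives the 50% error mentioned in the introduction.

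In the design of Ndao *et al.* (2016), $\gamma_1$ has minimum $0.05$. Take $\gamma_2=0.5$, and a point where $\gamma_1(x)=0.48$. Under RTI dependence, the bounds $\gamma(x)\le\gamma_1(x)\le\gamma(x)/p_x$ based on that point alone differ by a factor $1.96$. The bounds of Theorem 2.2 differ by a factor $1.1$.

### 4.2. Role of the assumptions

Start from an independent Pareto model satisfying (C4), with constant $\gamma_2$. For any function $\eta(x)\in(0,1]$, combine the Gumbel survival copula of parameter $\eta(x)$ with Pareto margins of indices $\gamma p^{-\eta}$ and $\gamma(1-p)^{-\eta}$. The observed law does not change.

A constant $\eta<1$ preserves (C1)–(C4) and changes the shape of $\gamma_1$. Some restriction on the indices is therefore necessary.

Next, take a constant $\gamma_2'\in(\max\gamma,\gamma_2)$ and $\eta(x)=\log(\gamma(x)/\gamma_2')/\log(1-p_x)$. The censoring index remains constant, while $\gamma_1$ is multiplied by the nonconstant factor $(\gamma_2'/\gamma_2)^{\log p/\log(1-p)}$. So (C2) cannot be omitted.

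Finally, $p_x>0$ cannot be omitted. If $Y=C^{\gamma_1(X)/\gamma_2}$ with $\gamma_1>\gamma_2$, then $Y$ is never observed.

## 5. Conclusion and perspectives

Under (C1)–(C4) and a constant censoring index, a continuous covariate makes independent censoring unnecessary for recovering the shape of the conditional extreme-value index. Under (C5)–(C6), ignorance of the copula has no first-order cost relative to the oracle with the same bandwidth and threshold. For Archimedean copulas, both conclusions extend to the index itself.

The results do not cover $p_x\in\{0,1\}$, which occurs in the tail-dependent models of Stupfler (2019) with unequal indices. They describe extreme quantiles only on the logarithmic scale. Quantile estimation with vanishing relative error, a data-driven choice of $(h,k)$ and a finite-sample study remain to be carried out.

## 6. Appendix: proofs

### 6.1. Preliminary results

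Put $\Lambda_1(v|x)=-\log\bar F(e^v|x)$, and define $\Lambda_2$ and $\Lambda$ in the same way from $\bar G$ and $\bar H$. For fixed $s>0$, regularity gives $\Lambda_1(v+s|x)-\Lambda_1(v|x)\to s/\gamma_1(x)$ uniformly. Summing increments gives $\Lambda_1(v|x)/v\to1/\gamma_1(x)$ uniformly. The corresponding statements hold for $\Lambda_2$ and $\Lambda$.

For $b\ge0$, let $v_b(x)$ solve $\Lambda_2(v_b(x)|x)=b$, and set

$$A_b(x)=\Lambda_1(v_b(x)|x),\qquad S(a,b)=\mathcal K(e^{-a},e^{-b}),\qquad f_b(a)=-\log S(a,b).$$

The function $A_b(x)$ is jointly continuous and strictly increasing in $b$, and $f_b$ is nondecreasing. Define $S_x$ from $\mathcal K_x$ in the same way. Then $S_x(A_b(x),b)=\bar H(e^{v_b(x)}|x)$. Since $v_b(x)/b\to\gamma_2(x)$ uniformly, (C2) gives, uniformly in $x$ as $b\to\infty$,

$$\frac{A_b(x)}b\to\xi(x),\qquad \frac{f_b(A_b(x))}b\to\zeta(x):=\frac{\gamma_2(x)}{\gamma(x)}. \tag{6.1}$$

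Let $m(x)=p_x\gamma_1(x)/\gamma(x)$, which is positive and continuous. The next lemma is the main step. It starts from event inclusions in the spirit of the bounds of Bond and Shaw (2006), and iterates them through the range of the covariate.

**Lemma 6.1.** *Assume (C1)–(C3). If $D\subset\mathcal X$ is connected, $x,x'\in D$ and $\xi(x)\le\xi(x')$, then*

$$\{\xi(x')-\xi(x)\}\inf_Dm\ \le\ \zeta(x')-\zeta(x)\ \le\ \{\xi(x')-\xi(x)\}\sup_Dm .$$

*If $\mathcal K$ is RTI, then $m\le1$.*

**Proof.** Fix $s>0$. For $y\in D$, write $v=v_b(y)$, $t=e^v$, $a=A_b(y)$ and $a^\pm=\Lambda_1(v\pm s|y)$. Whatever the dependence,

$$\{t<Z\le te^s,\ \delta=1\}\subset\{t<Y\le te^s,\ C>t\},$$
$$\{te^{-s}<Y\le t,\ C>t\}\subset\{te^{-s}<Z\le t,\ \delta=1\}.$$

Take probabilities given $X=y$ and divide by $S_y(a,b)=\bar H(t|y)$. By (C3), uniformly in $y$ as $b\to\infty$,

$$1-\frac{S_y(a^+,b)}{S_y(a,b)}\ge p_y(1-e^{-s/\gamma(y)})+o(1),$$
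$$\frac{S_y(a^-,b)}{S_y(a,b)}-1\le p_y(e^{s/\gamma(y)}-1)+o(1).$$

Both ratios are bounded, so (C2) allows us to replace $S_y$ by $S$. Also $|a^\pm-a|=s/\gamma_1(y)+o(1)$ uniformly.

Fix $0<\epsilon<\inf_D m$. Choose $s$ small and then $b$ large, and use $\log z\le z-1$. We find that every $a\in A_b(D)$ has neighbours $a^-<a<a^+$ such that

$$f_b(a^+)-f_b(a)\ge(\inf_Dm-\epsilon)(a^+-a), \tag{6.2}$$
$$f_b(a)-f_b(a^-)\le(\sup_Dm+\epsilon)(a-a^-). \tag{6.3}$$

The distances $|a^\pm-a|$ are at most one and are bounded away from zero.

Since $D$ is connected, $A_b(D)$ is an interval. Let $a_1\le a_2$ belong to it. Start at $a_1$ and take steps $a\mapsto a^+$, stopping just before $a_2$ is exceeded. Separately, start at $a_2$ and take steps $a\mapsto a^-$ until a point not exceeding $a_1$ is reached. Every step starts in $A_b(D)$. Summing (6.2) and (6.3), and using the monotonicity of $f_b$, gives

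$$(\inf_Dm-\epsilon)(a_2-a_1-1)\le f_b(a_2)-f_b(a_1)\le(\sup_Dm+\epsilon)(a_2-a_1+1).$$

Apply this to $A_b(x)$ and $A_b(x')$, arranged in increasing order. Divide by $b$, use (6.1), and let $\epsilon\to0$. This proves the first claim, including the case $\xi(x)=\xi(x')$.

If $\mathcal K$ is RTI, then $f_b(a)-a$ is nonincreasing. Thus (6.2) with $D=\{y\}$ gives $m(y)\le1$. □

Below, $M$ denotes a constant that may change from line to line.

**Lemma 6.2.** *Under (C3), $\beta(t)\to0$. Assume further (C1)–(C5), with $\gamma_2$ constant. Let $Q\ni x$ be a cube of side $r$, and let $(E,\delta)$ have the law of $(\log(Z/t),\delta)$ given $X\in Q$ and $Z>t$. Put $\kappa_Q=1/\mathbb EE$ and $\lambda_Q=\mathbb E\delta/\mathbb EE$. For $t$ large and $r$ small, uniformly in $Q$ and $x$:*

1. *$\mathbb P(E>s)\le Me^{-s/M}$ for $s\ge0$.*
2. *$|\kappa_Q-\kappa(x)|+|\lambda_Q-\lambda(x)|\le M(r+\beta(t))$.*
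3. *$\operatorname{dist}(\kappa_Q,I)\le\beta(t)$ and $|\lambda_Q-\psi(\kappa_Q)|\le M(r^2+\beta(t))$.*
4. *The covariance matrix of $(E,\delta)$ is $\operatorname{diag}(\gamma^2(x),p_x(1-p_x))+O(r+\beta(t))$.*

**Proof.** By (C3), there is $q<1$ with $\bar H(et|y)\le q\bar H(t|y)$ for all $y$ and all large $t$. Iteration gives statement 1. Dominated convergence in $\mu(t|y)=\int_0^\infty\bar H(te^s|y)\,ds$ then gives $\mu/\bar H\to\gamma$ uniformly, so $\beta(t)\to0$.

Let $\bar H_Q,\bar H_Q^1,\mu_Q$ be the integrals of $\bar H,\bar H^1,\mu$ against $g$ over $Q$. Then

$$(\kappa_Q,\lambda_Q)=\frac{(\bar H_Q(t),\bar H^1_Q(t))}{\mu_Q(t)}=\int_Q\frac{(\bar H(t|y),\bar H^1(t|y))}{\mu(t|y)}\,W(dy),$$

where $W$ is the probability measure on $Q$ proportional to $\mu(t|y)g(y)\,dy$. This vector is within $\beta(t)$ of $(\int\kappa\,dW,\int\psi(\kappa)\,dW)$. The oscillation of $\kappa$ on $Q$ is $O(r)$, which gives statement 2. We have $\int\kappa\,dW\in I$, and Taylor expansion around this point gives

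$$\int\psi(\kappa)\,dW-\psi\Big(\int\kappa\,dW\Big)=O(r^2).$$

This proves statement 3.

Statement 2, applied at every level $u\ge t$, gives $\mu_Q(u)/\bar H_Q(u)=\gamma(x)+O(r+\beta(t))$ and $\bar H^1_Q(u)/\bar H_Q(u)=p_x+O(r+\beta(t))$. Insert these in

$$\mathbb EE^2=\frac2{\bar H_Q(t)}\int_0^\infty\mu_Q(te^s)\,ds,\qquad \mathbb E[E\delta]=\frac1{\bar H_Q(t)}\int_0^\infty\bar H^1_Q(te^s)\,ds.$$

The results are $2\gamma^2(x)$ and $p_x\gamma(x)$, up to $O(r+\beta(t))$. Statement 4 follows. □

Put $\tau_n=\sqrt{(\log k)/k}$ and $\varepsilon_n=\beta(t_n)+k^{-7/12}\sqrt{\log k}$. By (C6), for large $n$,

$$w^2\le\varepsilon_n=o\big((k\log k)^{-1/2}\big),\qquad \tau_n=o(w),\qquad k'\ge k^{7/6}/M.$$

**Lemma 6.3.** *Under the conditions of Theorem 3.1, the following hold with probability tending to one.*

1. *$|\widehat\kappa(x)-\kappa(x)|+|\widehat\lambda(x)-\lambda(x)|\le M\tau_n$ for all $x$.*
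2. *Every knot is within $M\varepsilon_n$ of $I$, and $|s_1-\kappa_+|+|s_N-\kappa_-|\le Mw$.*
3. *On the $w$-neighbourhood of $I$, $|\widehat\psi-\psi|\le M\varepsilon_n$ and $|\widehat\psi'-\psi'|\le M\varepsilon_n/w$.*

**Proof.** Treat the two partitions separately, with $j=k$ or $j=k'$. The number of observations in a cube with $Z_i>t_n$ is binomial with mean at least $2j$. By Chernoff's bound, $\mathbb P(T_Q\text{ is undefined or }T_Q\le t_n)\le e^{-j/4}$. There are $k^{O(1)}$ cubes, so all thresholds exceed $t_n$ with probability tending to one.

Condition on the cube containing each $X_i$, on the thresholds, and on which observations exceed them. Since $Z$ has a continuous law, the exceedances are then independent, and those in $Q$ have the law in Lemma 6.2 with $t=T_Q$. By statement 1 of that lemma, Bernstein's inequality and a union bound,

$$|\widehat\kappa_Q-\kappa_Q|+|\widehat\lambda_Q-\lambda_Q|\le M\sqrt{(\log k)/j}$$

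for all cubes, with probability tending to one. For the fine partition this proves statement 1. For the coarse partition it gives, for all $x\in Q$,

$$|\widehat\kappa_Q-\kappa(x)|\le Mw,\qquad \operatorname{dist}(\widehat\kappa_Q,I)+|\widehat\lambda_Q-\psi(\widehat\kappa_Q)|\le M\varepsilon_n.$$

The set of coarse values $\widehat\kappa_Q$ is thus within Hausdorff distance $Mw$ of $I$. This interval is nondegenerate by (C4) and (2.1). Statement 2 follows, and successive knots are between $w$ and $Mw$ apart.

At each knot, $\widehat\psi-\psi=O(\varepsilon_n)$. Since $\psi'$ is Lipschitz, the slope of each segment differs by $O(w+\varepsilon_n/w)=O(\varepsilon_n/w)$ from $\psi'$ at any point within $O(w)$ of its knots. Integrating from the nearest knot gives statement 3. □

### 6.2. Proofs of main results

**Proof of Theorem 2.1.** Lemma 6.1 with $D=\mathcal X$ shows that $\zeta=\ell(\xi)$ for a strictly increasing Lipschitz function $\ell$ on $J=\xi(\mathcal X)$.

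Fix $r\in J$, and let $F_+$ and $F_-$ be the closures of $\{\xi>r\}$ and $\{\xi<r\}$. Suppose that $\xi(x)=r$ and $x\in F_+$. For every ball $D$ of $\mathcal X$ centred at $x$, the interval $\xi(D)$ contains a right neighbourhood of $r$. Applying Lemma 6.1 and shrinking $D$ shows that $\ell$ has right derivative $m(x)$ at $r$. In the same way, if $\xi(x)=r$ and $x\in F_-$, then $\ell$ has left derivative $m(x)$ at $r$.

By (C4), $F_+\cup F_-=\mathcal X$. If $r$ is interior to $J$, both closed sets are nonempty. They intersect because $\mathcal X$ is connected, and $\xi=r$ on their intersection. The two one-sided derivatives therefore exist and agree.

Hence $\ell'(\xi(x))=m(x)$ for every $x$, with one-sided derivatives at the ends of $J$. The graph of $\ell'$ is the compact set $\{(\xi(x),m(x)):x\in\mathcal X\}$, so $\ell'$ is continuous. Finally $\xi m/\zeta=p$, which gives (2.1). Logarithmic differentiation gives (1.2). □

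**Proof of Theorem 2.2.**

*Statement 1.* The map $r\mapsto u=\gamma_2/\ell(r)$ is continuously differentiable with negative derivative. By (2.1), $p_x$ is therefore a continuous function $\pi$ of $\gamma(x)$, and $du/(u\pi(u))=-dr/r$. Let $x_*$ minimize $\gamma$, so that $\xi^*:=\xi(x_*)=\max\xi$. The integral in (2.2) equals

$$\log\{\xi^*/\xi(x)\}=\log\{\gamma_1(x)/\gamma_1(x_*)\}.$$

Thus $\gamma_1=c\Gamma$, where

$$c=\gamma_1(x_*)/\gamma_*=\ell(\xi^*)/\xi^*,\qquad cp_*=m(x_*)=\ell'(\xi^*). \tag{6.4}$$

Since $Z\le Y$, we have $c\ge1$. Under RTI, Lemma 6.1 gives $cp_*\le1$.

*Statement 2.* The pair $(A,B)=(\Lambda_1(\log Y|X),\Lambda_2(\log C|X))$ is independent of $X$ and has survival function $S$. Let $\rho(b)=\max_xA_b(x)$. This function is continuous and strictly increasing, with $\rho(0)=0$ and $\rho(b)/b\to\xi^*$. The event $\Omega_0=\{A>\rho(B)\}$ has positive probability because $\mathcal K$ has full support. On $\Omega_0$ we have $Y>C$, whatever the value of $X$.

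Let $\nu=c/c'<c$, and let $\mathcal E$ be an independent standard exponential variable. Define

$$A^\flat=\min(A,\rho(B)),\qquad \widetilde A=A^\flat+1_{\Omega_0}\mathcal E/\nu,$$

and let $\widetilde Y$ solve $\Lambda_1(\log\widetilde Y|X)=\widetilde A$. Outside $\Omega_0$ we have $\widetilde Y=Y$, and on $\Omega_0$ we still have $\widetilde Y>C$. So $(Z,\delta)$ is unchanged.

By (6.1),

$$-\log\mathbb P(A^\flat>\rho(b))=f_b(\rho(b))=\max_xf_b(A_b(x))=b\{\ell(\xi^*)+o(1)\}.$$

By (6.4), $\mathbb P(A^\flat>a)=e^{-(c+o(1))a}$, so $\mathbb Ee^{\nu A^\flat}<\infty$. As in Breiman (1965),

$$\mathbb P(\widetilde A>a)=\mathbb P(A^\flat>a)+e^{-\nu a}\,\mathbb E\big[e^{\nu A^\flat}1_{\Omega_0}1_{\{A^\flat\le a\}}\big]\sim M_0e^{-\nu a},$$

with $0<M_0<\infty$. Hence $\mathbb P(\widetilde Y>t|X=x)\sim M_0\bar F(t|x)^\nu$ uniformly in $x$.

The law of $\widetilde A$ is atomless and has support $[0,\infty)$, so (C1) holds with index $\gamma_1/\nu=c'\Gamma$. The new copula is that of $(\widetilde A,B)$ and does not depend on $x$. Conditions (C3) and (C4) are unaffected.

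*Statement 3.* We use the representation of Pickands (1981). The extreme-value copulas are exactly those with $S=e^{-L}$, where $L$ is convex, nondecreasing and homogeneous of degree one, and $L(1,0)=L(0,1)=1$. They are RTI, because subadditivity gives $L(a',b)-L(a,b)\le a'-a$ for $a'\ge a$. In the given model, $\ell=L(\cdot,1)$ on $J$.

Put $\nu=c/c'\in[cp_*,c)$, and choose $\epsilon>0$ with $\nu(\xi^*+\epsilon)\le\ell(\xi^*)$. Let $\widetilde\ell=L(\cdot,1)$ on $[0,\xi^*]$. Let its derivative rise linearly from $cp_*$ to $\nu$ on $[\xi^*,\xi^*+\epsilon]$ and equal $\nu$ afterwards. By (6.4), $\widetilde\ell$ is convex and continuously differentiable. The function $\widetilde\ell(r)-r\widetilde\ell'(r)$ is nonincreasing, and its limit is nonnegative by the choice of $\epsilon$.

Consequently $\widetilde L(a,b)=b\,\widetilde\ell(a/b)$ is convex, nondecreasing and homogeneous, with $\widetilde L(a,0)=\nu a$ and $\widetilde L(0,b)=b$. Therefore

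$$\exp\{-\widetilde L(\log t_1/\gamma_1(x),\ \log t_2/\gamma_2)\}$$

is a joint survival function with an extreme-value survival copula and Pareto margins of indices $c'\Gamma(x)$ and $\gamma_2$. On the diagonal $t_1=t_2$, its first partial derivatives agree with those of the original model. Up to sign, these derivatives are the two sub-densities of $(Z,\delta)$ (Tsiatis, 1975). The models are thus equivalent. □

**Proof of Corollary 2.3.** Since $p<1$, (2.1) shows that $r/\ell(r)$ is strictly increasing. Hence $\chi=\log(\gamma/\gamma_1)$ determines $\xi$, and $p=\pi_1(\chi)$ for some function $\pi_1$.

Fix an interior point $x$, and consider the line through $x$ in direction $x_d$. On this line $p$ is injective, so the continuous function $\chi$ is injective too. Its image is therefore a neighbourhood of $\chi(x)$, and $\pi_1$ is injective on it.

On the line, $\chi$ differs from $\log\gamma$ by a constant. The local inverse $\pi_1^{-1}$ is thus continuously differentiable, with derivative $\partial_d\log\gamma(x)/\partial_dp_x$ at $p_x$. For all $y$ near $x$, we have $\chi(y)=\pi_1^{-1}(p_y)$. Differentiating at $x$ gives the formula. □

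**Proof of Theorem 2.4.** Put $\phi(z)=\varphi(e^{-z})$, which is positive and continuous on $(0,\infty)$. Since $\gamma\le\min(\gamma_1,\gamma_2)$, we have $\ell(r)\ge\max(r,1)$. This inequality is strict in the interior of $J$, because $\ell(r)$ is strictly increasing and $\ell(r)/r$ is strictly decreasing.

Fix $r=\xi(x)$ in the interior of $J$. The numbers $q_1=r/\ell(r)$ and $q_2=1/\ell(r)$ lie in $(0,1)$, so there is a unique $\theta>0$ with $q_1^\theta+q_2^\theta=1$.

The Archimedean form gives $\phi(f_b(A_b(x)))=\phi(A_b(x))+\phi(b)$. The continuous function $b\mapsto f_b(A_b(x))$ takes all large values. By (6.1), for large $z$ we can therefore write

$$\phi(z)=\phi(q_1(z)z)+\phi(q_2(z)z),\qquad q_i(z)\to q_i.$$

This is a perturbed recurrence of the type studied by Akra and Bazzi (1998), and its growth exponent can be found directly. For $\theta'>\theta$, choose $z_0$ and $\epsilon>0$ such that, for $z\ge z_0$,

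$$q_i(z)\in[\epsilon,1-\epsilon],\qquad q_1(z)^{\theta'}+q_2(z)^{\theta'}\le1.$$

A bound $\phi(z)\le Mz^{\theta'}$ holds on $[\epsilon z_0,z_0]$. By induction on $j$, the recurrence extends it, with the same $M$, to $[\epsilon z_0,z_0(1-\epsilon)^{-j}]$ for every $j$. The same argument with reversed inequalities gives $\phi(z)\ge z^{\theta'}/M$ for $\theta'<\theta$ and large $z$. Hence

$$\theta=\lim_{z\to\infty}\frac{\log\phi(z)}{\log z},$$

which does not depend on $r$. It follows that $\ell(r)=(1+r^\theta)^{1/\theta}$ on $J$. By (2.1), $p=(\gamma/\gamma_1)^\theta$ and $1-p=(\gamma/\gamma_2)^\theta$. This is (2.3) with $\eta=1/\theta$. Either two-point restriction gives a linear equation for $\eta$ with nonzero coefficient. □

**Proof of Theorem 3.1.** We work on the event of Lemma 6.3, where all the following bounds are uniform in $x$. The proportion $\widehat p$ stays in a compact subset of $(0,1)$. The weight in (3.1) is therefore a bounded Lipschitz function of $(\widehat\Delta,\widehat p)$. Since $\widehat\lambda-\psi(\widehat\kappa)=O(\tau_n)$,

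$$\kappa^\circ-\kappa=O(\tau_n),\qquad \widetilde\kappa-\kappa^\circ=O(\tau_n\varepsilon_n/w)+O(\varepsilon_n)=O(\varepsilon_n).$$

The function $\psi$ is bounded away from zero near $I$, so (3.2) gives

$$\log\widehat\Gamma(x)=-\log s_1+\Psi(s_1)-\Psi(\kappa^\circ(x))+O(\varepsilon_n).$$

The uniform bound follows with $c_n=s_1e^{-\Psi(s_1)}$. Moreover $c_n\to\kappa_+e^{-\Psi(\kappa_+)}=c$.

By Lemma 6.3, there are points $y_1,y_N\in\mathcal X$ with $s_i=\kappa(y_i)+O(\varepsilon_n)$ for $i\in\{1,N\}$. For these points,

$$\widehat\pi_i=p_{y_i}+O(\varepsilon_n),\qquad c_n=\gamma_1(y_1)/\gamma(y_1)+O(\varepsilon_n). \tag{6.5}$$

In the Archimedean case, (2.3) gives

$$\log\frac{\kappa(y_1)}{\kappa(y_N)}=\eta\log\frac{1-p_{y_N}}{1-p_{y_1}}.$$

The left-hand side tends to $\log(\kappa_+/\kappa_-)>0$. Thus $\widehat\eta=\eta+O(\varepsilon_n)$, and $\widehat c=p_{y_1}^{-\eta}+O(\varepsilon_n)=c_n+O(\varepsilon_n)$. □

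**Proof of Theorem 3.2.** In a fine cube $Q$, evaluate all population quantities at its centre, and put $\omega=\Delta/(\Delta^2+p(1-p))$. On the event of Lemma 6.3, Taylor expansion gives

$$\widehat\lambda-\psi(\widehat\kappa)=\kappa(\widehat p-p)-\Delta(\widehat\kappa-\kappa)+O(\tau_n^2).$$

Hence $\kappa^\circ-\kappa=(1-\omega\Delta)(\widehat\kappa-\kappa)+\omega\kappa(\widehat p-p)+O(\tau_n^2)$. Since $\Psi'(\kappa)=1/(p\kappa)$, we obtain

$$\log\frac{\gamma_1^\circ}{\gamma_1}=\sigma^2\left\{p\Big(\frac{\widehat\gamma^H}{\gamma}-1\Big)-\frac{\Delta}{1-p}(\widehat p-p)\right\}+O(\tau_n^2). \tag{6.6}$$

Condition as in the proof of Lemma 6.3, for the fine partition only, and suppose that all its thresholds exceed $t_n$. The leading term of (6.6) is then an average of $k$ independent identically distributed variables. By Lemma 6.2 and (3.3), these have uniformly exponential tails, mean $O(h+\beta(t_n))$ and variance $\sigma^2+O(h+\beta(t_n))$.

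Let $U_Q$ be their centred and standardized sum. The $U_Q$ are conditionally independent, and $\max_Q|U_Q|=O_{\mathbb P}(\sqrt{\log k})$. The functions $\log\gamma_1$ and $\sigma$ are Lipschitz, and Lemma 6.3 gives $\sup|\widehat\sigma-\sigma|=O_{\mathbb P}(k^{-1/6})$. Together with Theorem 3.1, this yields

$$\max_Q\sup_{x\in Q}\left|\frac{\sqrt k}{\widehat\sigma(x)}\log\frac{c_n\widehat\Gamma(x)}{\gamma_1(x)}-U_Q\right|=o_{\mathbb P}\big((\log k)^{-1/2}\big). \tag{6.7}$$

In the Archimedean case, (6.7) also holds with $\widehat c$ in place of $c_n$. Distinct points eventually lie in distinct cubes. Lyapunov's theorem therefore gives statement 1 and the normal limit in statement 3.

For the bands we use Cramér's moderate deviation theorem, in the following form (Saulis and Statulevičius, 1991, Chapter 3). If $V_1,\dots,V_k$ are independent and identically distributed, with mean zero, variance one and $\mathbb Ee^{|V_1|/M}\le M$, then

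$$\mathbb P\Big(\big|k^{-1/2}\textstyle\sum_iV_i\big|>z\Big)=2(1-\Phi(z))(1+o(1)),$$

uniformly over these laws and over $0\le z\le k^{1/7}$.

By (C6), $z_n$ is of exact order $\sqrt{\log k}$. For any deterministic $z_n'=z_n+o(1/z_n)$, the definition of $z_n$ gives $2h^{-d}(1-\Phi(z_n'))\to-\log(1-\alpha)$. By conditional independence,

$$\mathbb P\big(\max_Q|U_Q|\le z_n'\big)\to1-\alpha. \tag{6.8}$$

Combining (6.7) and (6.8) proves statement 2 and the rest of statement 3.

Under RTI, $1\le\gamma_1(y_1)/\gamma(y_1)\le1/p_{y_1}$ by Lemma 6.1. So (6.5) gives

$$1-O(\varepsilon_n)\le c_n\le1/\widehat\pi_1+O(\varepsilon_n).$$

Since $\sqrt k\,\varepsilon_n=o(1/z_n)$, these errors are absorbed by the choice of $z_n'$ in (6.8). This proves the coverage in statement 4. The convergence of the band follows from (6.7), $c_n\to c$ and $\widehat\pi_1\to p_*$. □

## References

Akra, M., Bazzi, L., 1998. On the solution of linear recurrence equations. Computational Optimization and Applications 10, 195-210.

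Beirlant, J., Guillou, A., Dierckx, G., Fils-Villetard, A., 2007. Estimation of the extreme value index and extreme quantiles under random censoring. Extremes 10, 151-174.

Bladt, M., Henningsen, T., 2026. Censored heteroscedastic extremes. arXiv:2608.09736.

Bladt, M., Øhlenschlæger, C., 2024. Heterogeneous extremes in the presence of random covariates and censoring. arXiv:2406.06113.

Bond, S.J., Shaw, J.E.H., 2006. Bounds on the covariate-time transformation for competing-risks survival analysis. Lifetime Data Analysis 12, 285-303.

Breiman, L., 1965. On some limit theorems similar to the arc-sin law. Theory of Probability and Its Applications 10, 323-331.

Einmahl, J.H.J., Fils-Villetard, A., Guillou, A., 2008. Statistics of extremes under random censoring. Bernoulli 14, 207-227.

Goegebeur, Y., Guillou, A., Qin, J., 2019. Bias-corrected estimation for conditional Pareto-type distributions with random right censoring. Extremes 22, 459-498.

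Gueye, D., Helali, S., Wade, M., 2026. Max-stable survival copulas under dependent censoring: sharp identification and efficient inference. arXiv:2608.28867.

Heckman, J.J., Honoré, B.E., 1989. The identifiability of the competing risks model. Biometrika 76, 325-330.

Hiabu, M., Lo, S.M.S., Wilke, R.A., 2025. Identifiability and estimation of the competing risks model under exclusion restrictions. Statistica Neerlandica.

Lee, S., 2006. Identification of a competing risks model with unknown transformations of latent failure times. Biometrika 93, 996-1002.

Lo, S.M.S., Wilke, R.A., 2017. Identifiability of the sign of covariate effects in the competing risks model. Econometric Theory 33, 1186-1217.

Ndao, P., Diop, A., Dupuy, J.-F., 2014. Nonparametric estimation of the conditional tail index and extreme quantiles under random censoring. Computational Statistics & Data Analysis 79, 63-79.

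Ndao, P., Diop, A., Dupuy, J.-F., 2016. Nonparametric estimation of the conditional extreme-value index with random covariates and censoring. Journal of Statistical Planning and Inference 168, 20-37.

Pickands, J., 1981. Multivariate extreme value distributions. Bulletin of the International Statistical Institute 49, 859-878.

Saulis, L., Statulevičius, V.A., 1991. Limit Theorems for Large Deviations. Kluwer, Dordrecht.

Savage, I.R., 1962. Mills' ratio for multivariate normal distributions. Journal of Research of the National Bureau of Standards 66B, 93-96.

Shih, J.-H., Lo, S.M.S., Wilke, R.A., 2026. Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

Stupfler, G., 2016. Estimating the conditional extreme-value index under random right-censoring. Journal of Multivariate Analysis 144, 1-24.

Stupfler, G., 2019. On the study of extremes with dependent random right-censoring. Extremes 22, 97-129.

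Tedesco, L., 2026. Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A., 1975. A nonidentifiability aspect of the problem of competing risks. Proceedings of the National Academy of Sciences USA 72, 20-22.

Wadsworth, J.L., Tawn, J.A., 2013. A new representation for multivariate tail probabilities. Bernoulli 19, 2689-2714.
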